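# On the complexity of cutting-plane proofs using Lasserre cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every fixed $k$, cutting-plane proofs which take their cuts from level $k$ of the Lasserre hierarchy can require exponential length. The cuts are linear inequalities in the original variables. They may have arbitrary real coefficients, and each may be generated from the input together with all earlier cuts. We give one explicit family of 0-1 systems, with $O(n^3)$ variables and inequalities and at most four variables per inequality, on which such proofs have length at least $2^{n^\epsilon}$, where $\epsilon>0$ depends on $k$. The bound survives the addition of split cuts and of branching on arbitrary split disjunctions.

**Key words.** cutting-plane proof, Lasserre hierarchy, sum of squares, split cut, branch-and-cut, product measure.

## 1 Introduction

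A cutting-plane proof shows that a system of linear inequalities has no 0-1 solution by adding valid inequalities, one at a time, until no real solution is left. Exponential lower bounds on the length of such proofs were obtained by Pudlák [20] for Gomory-Chvátal cuts, and by Dash for lift-and-project cuts [4] and for split cuts [5]. All three results convert a short proof into a small monotone real circuit. The hard system states that a graph has a clique of size $\kappa$ and a coloring with $\kappa-1$ colors.

Another general source of cuts is the hierarchies of Sherali and Adams [22], Lovász and Schrijver [16], and Lasserre [15]. One multiplies the current inequalities by non-negative polynomials, linearizes, and projects back to the original space. Lasserre's construction is the strongest of the three. At level $k$ it multiplies by squares of polynomials of degree $k$, and for fixed $k$ it is a semidefinite program of polynomial size. We call an inequality valid for its projection a *level-$k$ Lasserre cut*.

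The circuit method cannot handle these cuts, because a single cut of level 4 refutes the clique-coloring system (Lemma 1). Degree bounds for sum-of-squares proofs, such as Grigoriev's [11], limit what one application of the hierarchy can do. They give no exponential bound on the length of a proof which keeps applying the hierarchy to its own cuts.

Exponential bounds for static and tree-like semialgebraic proofs were given by Grigoriev, Hirsch and Pasechnik [12] and by Pitassi and Segerlind [19]. The closest earlier work is that of Sheshadri [23], who recently proved an exponential bound for semidefinite Lovász-Schrijver proofs with unrestricted reuse of cuts. His system allows inferences of degree two: it adds squares of affine functions and products of two earlier inequalities. It does not multiply an inequality by a square, and the clique-coloring system remains hard for it. We know of no published superpolynomial bound for Lasserre cuts with unrestricted reuse.

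Here we prove an exponential bound for every fixed level, with no restriction on coefficients or on the number of inequalities used to generate a cut. The same sparse systems are hard for all levels. The bound also holds for branch-and-cut proofs which combine Lasserre cuts at every node with split cuts and general branching. It therefore extends the lower bounds of Dash [5] and of Gläser and Pfetsch [9] to a stronger class of proofs.

Our exponent $\epsilon$ decreases rapidly with $k$ and is much smaller than the exponents in [5, 9, 23]. We do not treat products of two cuts, or proofs which keep nonlinear inequalities from one step to the next.

The main new ingredient is Theorem 7. Given many inequalities that hold on a set of 0-1 points of moderate density, it finds a product measure under which each of them is unlikely to fail, even after a bounded number of factors are set adversarially. We combine this measure with Grigoriev's functional to get an exactly feasible point of the Lasserre relaxation. Exact feasibility is the reason the coefficients play no role.

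Section 2 defines the proofs and lists the probabilistic facts we use. Section 3 constructs the product measure, Section 4 describes the hard systems, and Section 5 contains the lower bound.

## 2 Notation and Definitions

Let $P$ be a finite system of inequalities $\ell(x)\ge0$, with $\ell$ affine, which includes $0\le x\le1$. Polynomials are regarded as functions on 0-1 vectors. A *level-$k$ functional* for $P$, where $k\ge1$, is a linear functional $E$ on polynomials of degree at most $2k+1$ such that

$$E[1]=1,\qquad E[p^2]\ge0,\qquad E[\ell p^2]\ge0\qquad(\ell\in P,\ \deg p\le k). \tag{1}$$

An affine inequality $\ell_0\ge0$ is a *level-$k$ Lasserre cut* for $P$ if $E[\ell_0]\ge0$ for every such $E$. Other conventions for the hierarchy only shift $k$. Linear consequences of $P$, semidefinite Lovász-Schrijver cuts, and Sherali-Adams cuts of level $k$ are all level-$k$ Lasserre cuts.

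The next lemma is a static version of the short proof in [12]. It is not used later.

**Lemma 1** *The inequality $-1\ge0$ is a level-4 Lasserre cut for the clique-coloring system*

$$\sum_i x_i\ge\kappa,\qquad \sum_{c=1}^{\kappa-1}y_{ic}=1,\qquad x_i+x_j\le1+z_{ij},\qquad y_{ic}+y_{jc}\le2-z_{ij}\quad(i<j).$$

**Proof** Suppose $E$ satisfies (1). The system implies $x_i+x_j+y_{ic}+y_{jc}\le3$. Taking $p=x_ix_jy_{ic}y_{jc}$ gives $E[p]=0$. Thus $u_c=\sum_i x_iy_{ic}$ satisfies $E[u_c^2]=E[u_c]$, and $0\le E[(1-u_c)^2]=1-E[u_c]$. But $\sum_cE[u_c]=\sum_iE[x_i]\ge\kappa$, and there are only $\kappa-1$ colors. ∎

**Definition 2** *A level-$k$ proof for $P$ is a rooted tree with a system of inequalities at each node. The root has $P$, and the systems at the leaves have no real solution. Every other node passes its system to its children after one of the following steps.*

1. *Add a level-$k$ Lasserre cut for the system (one child).*
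2. *Add an inequality which holds at all 0-1 points satisfying some two inequalities of the system (one child).*
3. *Choose an affine function $p$ with integral coefficients, and add $p\ge0$ at one child and $p\le-1$ at the other.*

*The size of the proof is its number of nodes.*

A *split cut* [2] is an inequality valid for both systems produced in step 3. As noted in [5], it follows at integral points from two non-negative combinations of the current inequalities. Hence it can be added in three steps. A cutting-plane proof is a proof without step 3.

For a real random variable $Y$, let $Q(Y,\tau)$ be the largest probability that $Y$ gives to a closed interval of length $\tau$.

**Theorem 3** (Kolmogorov, Rogozin [21]) *There is a constant $C_0$ such that, for independent $Y_l$ and $0<\tau\le\lambda$,*

$$Q\Big(\sum_lY_l,\lambda\Big)\le \frac{C_0\lambda}{\tau}\Big(\sum_l\big(1-Q(Y_l,\tau)\big)\Big)^{-1/2}.$$

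**Theorem 4** (Feige [6]) *If $X$ is a sum of independent non-negative random variables, each with mean at most $\tau$, where $\tau>0$, then $\Pr[X<\mathbb EX+\tau]\ge1/13$.*

We use two facts from [18]. A function $\phi$ of independent variables has an orthogonal decomposition $\sum_T\phi^T$, where

$$\phi^T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E[\phi\mid x_S].$$

A polynomial $F$ of degree $s$ in uniform bits satisfies Bonami's inequality $\|F\|_p\le(p-1)^{s/2}\|F\|_2$ for $p\ge2$.

## 3 Product measures

Let $\Omega=\Omega_1\times\dots\times\Omega_M$ with $\Omega_l=\{0,1\}^g$. We call the factors *groups*. A *product measure* makes the groups independent, but may correlate the bits inside a group. Let $\mu$ be the uniform measure. An affine function on $\Omega$ has the form $\ell(x)=\sum_lh_l(x_l)$.

**Definition 5** *A product measure $\omega$ is $(r,\eta)$-safe for $\ell$ if $\Pr_\omega[\ell<0\mid x_S]<\eta$ for every set $S$ of at most $r$ groups and every $x_S$ of positive probability.*

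**Lemma 6** *Let $K$ be a positive integer, $r=112K+1$ and $\eta=e^{-25K}/676$. Let $\omega$ be $(r,\eta)$-safe for $\ell$. If $\omega'$ is a product measure supported within the support of $\omega$, and*

$$\sum_l\sum_{x\in\Omega_l}\Big(\sqrt{\omega'_l(x)}-\sqrt{\omega_l(x)}\Big)^2\le K, \tag{2}$$

*then $\mathbb E_{\omega'}\ell\ge0$.*

**Proof** Suppose the mean is negative. Write $\ell=c+\sum_lX_l$, where $X_l$ depends on group $l$ and has minimum 0 on the support of $\omega_l$. Let $l_0$ maximize $\mathbb E_{\omega'}X_l$. By Theorem 4, the event $c+\sum_{l\ne l_0}X_l<0$ has $\omega'$-probability at least $1/13$. (It is certain if all the means are 0.)

Let $d_l$ be the inner sum in (2). Call $x\in\Omega_l$ *excessive* if $\omega'_l(x)>4\omega_l(x)$. The excessive values have $\omega'_l$-measure $p_l\le4d_l$. By Markov's inequality, there is a set $S_1$ of at most $104K$ groups such that our event has probability at least $1/26$, given that exactly the groups in $S_1$ take excessive values. Put $S=S_1\cup\{l_0\}\cup\{l:p_l>1/2\}$, so that $|S|\le r$.

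Under this conditioning, the groups $l\notin S$ are independent. Their laws $\rho_l$ are the $\omega'_l$ conditioned on non-excessive values. On such values,

$$\frac{\omega_l'^2}{\omega_l}\le9\big(\sqrt{\omega'_l}-\sqrt{\omega_l}\big)^2+2\omega'_l-\omega_l .$$

Summing gives $\sum_x\rho_l(x)^2/\omega_l(x)\le(1+9d_l)(1-p_l)^{-2}\le e^{25d_l}$. By Cauchy-Schwarz, the event $c+\sum_{l\notin S}X_l<0$ has $\omega$-probability at least $\eta$. Choosing $x_S$ so that $X_l=0$ for $l\in S$ contradicts safety. ∎

A point mass at a solution is trivially safe. The next theorem gives a safe measure under which almost every bit is still close to a fair coin.

**Theorem 7** *For each integer $r\ge1$ and each $\eta\in(0,1)$ there is an integer $c\ge5$ such that the following holds for all sufficiently large integers $\Delta$. Let $M\ge\Delta^c$, $g\ge M^3$ and $Mg\le2^\Delta$. Let $B\subseteq\Omega$ have $\mu(B)\ge2^{-\Delta}$, and let $\mathcal L$ be a set of at most $2^\Delta$ affine functions which are non-negative on $B$. Then there is a product measure $\omega$ such that*

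*(i) $\omega$ is $(r,\eta)$-safe for every $\ell\in\mathcal L$;*

*(ii) all but a fraction $2/\Delta^2$ of the $Mg$ bits have $\omega$-mean within $1/\Delta$ of $1/2$.*

**Proof** We first choose a product measure under which $B$ is as dense as possible, subject to a penalty. Conditioning it on a few values is dangerous only for a sparse family of tuples. We then sample a short list of values for each group, and delete entries so that no dangerous tuple remains.

Put $\eta_0=\eta/5$ and

$$\varepsilon_r=\frac{\eta_0}{4},\qquad \varepsilon_{j-1}=\Big(\frac{\varepsilon_j}{\Delta}\Big)^{30r^2},\qquad s_j=\frac{\Delta^{8r+1}}{\varepsilon_j^2}\qquad(1\le j\le r),$$

$$s=r\sum_js_j,\qquad m=\Delta s^2,\qquad\beta=\Delta^3/M .$$

Both $m$ and $1/\varepsilon_0$ are bounded by fixed powers of $\Delta$. Choose $c$ so that $\beta m^3\le\varepsilon_0/\Delta$. Constants in $O(\cdot)$ depend only on $r$ and $\eta$.

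*Step 1: an extremal measure.* By compactness, some product measure $\pi$ maximizes

$$\ln\pi(B)-\beta\sum_l\mathrm{cost}(\pi_l),\qquad \mathrm{cost}(\pi_l)=\min\Big\{1,\ M^{-2}\ln\max_x\frac{\pi_l(x)}{\mu_l(x)}\Big\}.$$

Comparison with $\mu$ gives

$$\sum_l\mathrm{cost}(\pi_l)\le M/\Delta^2. \tag{3}$$

If a product measure $\pi'$ has $\pi'_l\le2M^2\pi_l$ in all but $t$ groups, its total cost exceeds that of $\pi$ by at most $t+1$. Hence

$$\pi'(B)\le e^{\beta(t+1)}\pi(B). \tag{4}$$

From now on all values lie in the support of $\pi$. For a tuple $x_T$ put $\phi(x_T)=\pi(B\mid x_T)/\pi(B)$. By (4), $\phi(x_T)\le e^{\beta(|T|+1)}$, which is at most $1+\varepsilon_0$ when $|T|\le r$. Call a tuple with $|T|\le r$ *bad* if $\phi(x_T)<1-\varepsilon_{|T|}$. Call it *minimal* if it is bad and has no bad proper subtuple. The empty tuple is not bad.

We use (4) in the following form. Fix $x_S$ with $|S|\le r$, and observe each other group separately, possibly using independent randomness. Assume that each outcome either reveals $x_l$ or leaves a conditional law at most $2M^2\pi_l$. Assume also that the number $t$ of revealed groups has mean at most $m^3$. Let $Y$ be the probability of $B$ given $x_S$ and the observations, divided by $\pi(B)$. Since $t$ is a sum of independent indicators,

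$$\mathbb EY=\phi(x_S),\qquad 0\le Y\le Y^+:=e^{\beta(r+t+1)},\qquad \mathbb E(Y^+)^2\le1+\varepsilon_0 . \tag{5}$$

*Step 2: if $\ell\in\mathcal L$, $|S|\le r$ and $\Pr_\pi[\ell<0\mid x_S]\ge\eta_0$, then $x_S$ is bad.*

Condition on $x_S$, and let $\theta>0$ be a median of $-\ell$ on the event $\ell<0$. The events $\ell\le-\theta$ and $-\theta\le\ell<0$ each have probability at least $\eta_0/2$. By the second event and Theorem 3, we can choose intervals of length $\theta$, one for each $l\notin S$, such that the expected number of $h_l$ falling outside their intervals is $O(1)$.

Cut each interval into $2M$ equal pieces. If $h_l$ falls in a piece of probability at least $1/(2M^2)$, observe that piece. Otherwise reveal $x_l$. The expected number of revealed groups is still $O(1)$.

The observations confine $\ell$ to an interval of length $\theta/2$. As $\ell\ge0$ on $B$, we have $Y=0$ whenever $\ell\le-\theta$. By (5),

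$$\phi(x_S)\le1-\eta_0/2+\mathbb E(Y^+-1)\le1-\eta_0/2+\varepsilon_0<1-\varepsilon_r .$$

*Step 3: minimal tuples are sparse.* Let $x_T$ be minimal of size $j$, and let $C$ be a proper subset of $T$. On proper subtuples $\phi$ is within $\varepsilon_{j-1}$ of 1. Therefore

$$\Big|\sum_{C\subseteq S\subseteq T}(-1)^{|T\setminus S|}\phi(x_S)\Big|\ge\varepsilon_j-2^r\varepsilon_{j-1}\ge\varepsilon_j/2 . \tag{6}$$

For $C=\emptyset$ the sum is $\phi^T(x_T)$. Let $S$ contain each group independently with probability $\Delta^{-3}$. Since $\phi(x_S)$ has mean 1,

$$\sum_T\Delta^{-3|T|}\|\phi^T\|_2^2=\mathbb E_S\mathbb E_x\,\phi(x_S)^2\le\mathbb E_S\,e^{\beta(|S|+1)}\le e^3 .$$

Summing over all minimal tuples of size $j$, on all sets $T$, we obtain

$$\sum\pi(x_T)\le4e^3\Delta^{3r}/\varepsilon_j^2 . \tag{7}$$

We need a much smaller bound for tuples confined to a small set of values. Let $\rho_l:\Omega_l\to[0,1]$ satisfy $\sum_l\mathbb E_\pi\rho_l\le m^3$, and fix $x_C$ with $|C|<j$. We claim that, summing over the minimal tuples of size $j$ which extend $x_C$,

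$$\sum\ \prod_{l\in T\setminus C}\pi_l(x_l)\rho_l(x_l)\le 12\cdot2^r\varepsilon_{j-1}/\varepsilon_j^2 . \tag{8}$$

We may assume that $x_C$ is not bad. For $l\notin C$, reveal $x_l$ with probability $\rho_l(x_l)/2$. An unrevealed group has conditional law at most $2\pi_l$, so (5) gives

$$\mathrm{Var}\,Y\le1+\varepsilon_0-(1-\varepsilon_{j-1})^2\le3\varepsilon_{j-1}.$$

Decompose $Y$ orthogonally as a function of the independent observations. When all groups in $T\setminus C$ are revealed, the component $Y^{T\setminus C}$ equals the sum in (6). The squared norms of the nonconstant components add up to $\mathrm{Var}\,Y$. This proves (8).

*Step 4: sampling.* For $\ell\in\mathcal L$, let $\tau_\ell\ge0$ be least such that $\sum_l(1-Q(h_l,\tau_\ell))\le m$ under $\pi$. Choose intervals attaining the values $Q(h_l,\tau_\ell)$. The *test* of $\ell$ is the set of values, in the disjoint union of the $\Omega_l$, at which $h_l$ lies outside its interval. Each $\Omega_l$ is also declared a test. There are at most $2^{2\Delta}$ tests, and each test $\mathcal S$ has $\sum_l\pi_l(\mathcal S)\le m$.

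Give each group a list of $A=\Delta^5$ *positions*, filled with independent samples from $\pi_l$. A *$j$-conflict* is a set of $j$ positions, in distinct groups, whose values form a minimal tuple. A set of values *marks* a group if it contains a value in that group's list. It marks a conflict if it marks all the groups of the conflict.

With probability $1-o(1)$, the following four statements hold.

(a) For each $j$, there are at most $s_j$ $j$-conflicts.

(b) For each $j$ and each $1\le t\le2rs_j\Delta$, the $j$-conflicts marked by the union of any $t$ tests occupy at most $6r\Delta t$ positions.

(c) Let $\ell\in\mathcal L$ and $|S|\le r$. Each event $\sum_{l\notin S}h_l<u$ of $\pi$-probability at most $2\eta_0$ has probability at most $3\eta_0$ when positions are chosen uniformly and independently, one from each list.

(d) The average of each bit over its list is within $1/(4\Delta)$ of its $\pi$-mean.

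Statement (a) follows from (7) and Markov's inequality. Statement (d) follows from Hoeffding's inequality [14].

For (c) it suffices to treat the largest such event for each $\ell$ and $S$. Its probability under the lists is an average, over permutations of the lists, of means of $A$ independent indicators. By convexity of the exponential, Hoeffding's bound $e^{-2A\eta_0^2}$ applies. We then sum over at most $2^\Delta(M+1)^r$ events.

For (b), fix a union $\mathcal S$ of $t$ tests and put $p=3\Delta t$. If the marked $j$-conflicts occupy more than $2rp$ positions, we can perform the following operation $p$ times. Choose a marked $j$-conflict containing an unrecorded position. Record its positions and their values. For each of its groups not met before, also record a *witness*, that is, a position in the group whose value lies in $\mathcal S$, and its value. Each operation records at most $2r$ positions.

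The probability that a given record agrees with the lists is the product of the $\pi$-probabilities of its values. We sum these products one operation at a time. There are at most $(2rp+1)^r$ choices for the already recorded part of the next conflict.

Consider a new position of this conflict, with value $x$, in a new group $l$. It is either its own witness or accompanied by another position. Summing over its index and the witness gives a factor of at most

$$A\pi_l(x)\big(1_{\mathcal S}(x)+A\pi_l(\mathcal S)\big)\le2A^2\pi_l(x)\rho_l(x),\qquad \rho_l=\max\{1_{\mathcal S},\pi_l(\mathcal S)\}.$$

In a group met before, the same bound holds with $\rho_l=1$. We have $\sum_l\mathbb E\rho_l\le2tm+rp\le m^3$. By (8), each operation multiplies the sum by at most

$$(2rp+1)^r(2A^2)^r\cdot12\cdot2^r\varepsilon_{j-1}/\varepsilon_j^2\le\tfrac12 .$$

Here we used $2rp+1\le\Delta^{8r+4}/\varepsilon_j^2$ and the definition of $\varepsilon_{j-1}$. So (b) fails with probability at most $r\sum_{t\ge1}2^{2\Delta t}2^{-3\Delta t}=o(1)$. Fix lists satisfying (a)-(d).

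*Step 5: deleting the conflicts.* The *load* of a test on a set $X$ of positions is the number of positions of $X$ in groups marked by the test. We find a set $X$ which meets every conflict, has at most $s$ elements, and has every load at most $\Delta^3$.

Fix $j$ and a probability distribution on tests. The weight of a position is the probability that a random test marks its group. Select a lightest position from each $j$-conflict.

Let $2\le2^i\le2rs_j$, and draw $2^i\Delta$ independent tests. The group of a position of weight greater than $2^{-i}$ remains unmarked with probability at most $e^{-\Delta}$. By (a), some draw marks the groups of all such positions that lie in $j$-conflicts. By (b), at most $6r\Delta^22^i$ selected positions have weight greater than $2^{-i}$. The selected positions not covered by any such $i$ have total weight at most 1. Summing over $i$, the selected set has weight $O(\Delta^2\log\Delta)$.

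By the minimax theorem, there is a random set of positions from the $j$-conflicts which always meets all of them, and whose expected load is $O(\Delta^2\log\Delta)$ for every test. Take the positions which belong to this set with probability at least $1/r$. They meet every $j$-conflict, and each load is at most $r$ times its former expectation. Let $X$ be the union of these sets over $j$.

Delete $X$, and let $\omega_l$ be the law of the value at a uniformly chosen remaining position in list $l$.

*Step 6: verification.* The test $\Omega_l$ shows that each list loses at most $\Delta^3$ positions. With (d), this shows that the $\omega$-mean of each bit is within $1/(2\Delta)$ of its $\pi$-mean.

If $\mathrm{cost}(\pi_l)<1$, the relative entropy of $\pi_l$ with respect to $\mu_l$ is less than $M^2$. By subadditivity of entropy and Pinsker's inequality, at most $2\Delta^2M^2\le g/\Delta^2$ bits of this group have $\pi$-mean further than $1/(2\Delta)$ from $1/2$. Now (3) gives (ii).

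For (i), let $|S|\le r$ and let $x_S$ have positive $\omega$-probability. It contains no minimal tuple, so it is not bad. Given $x_S$, the event $\ell<0$ has the form $Z<u$ with $Z=\sum_{l\notin S}h_l$. Step 2 gives $\Pr_\pi[Z<u]<\eta_0$.

Put $\tau=\tau_\ell$. If $\tau>0$, then $\sum_{l\notin S}(1-Q(h_l,\tau/2))>m-r$. Theorem 3 then yields $Q(Z,s\tau)\le2C_0s/\sqrt{m-r}\le\eta_0$. Whether or not $\tau=0$, we obtain

$$\Pr_\pi[Z<u+s\tau]\le2\eta_0 .$$

Generate a point of $\omega$ by choosing one position from each full list, and replacing each deleted choice by a uniform remaining one. With probability at least $1-\Delta^3/A$, no replacement occurs in a group marked by the test of $\ell$. In that case the replacements change $Z$ by at most $s\tau$. By (c),

$$\Pr_\omega[Z<u]\le3\eta_0+\Delta^{-2}<\eta .\qquad ∎$$

## 4 Parity equations

Our system $F_n$ asserts that a contradictory set of linear equations modulo 2 has a solution. It has variables $u_1,\dots,u_n$, and a selector variable for each of the $2\binom n3$ equations

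$$u_i+u_j+u_l\equiv c\pmod 2\qquad(i<j<l,\ c\in\{0,1\}).$$

The conditions are:

- $u$ satisfies every selected equation;
- each $u_i$ occurs in an even number of selected equations;
- an odd number of selected equations have right-hand side 1.

The first condition takes four clauses of four literals for each equation. Each of the other conditions is written with a chain of new variables for its partial sums modulo 2, using clauses of at most three literals. A clause becomes the inequality saying that its literals sum to at least 1, and we add the bounds on all variables.

Thus $F_n$ has $O(n^3)$ variables and inequalities. Adding the selected equations shows that it has no 0-1 solution. It is modeled on the XOR-satisfiability function studied in [10].

Fix $k$, and put $d_0=24k+15$. Let $K=K(k+d_0)$ be the integer from Lemma 8 below, which depends only on $k$. Take $r,\eta$ from Lemma 6 and $c$ from Theorem 7. Let $H$ be the largest multiple of 3 with $H^{8c}\le n$, and put

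$$\Delta=H^2,\qquad M=\Delta^c,\qquad g=M^3,\qquad q=Mg/H .$$

We assume throughout that $n$ is large. Then $Hq\le n\le2Hq$, $q\ge H^{39}$, and $F_n$ has at most $q^4$ variables.

Let $G$ be a simple 3-edge-connected cubic graph with vertex set $V$ and $H$ edges, such that $|\delta(W)|\ge\alpha|W|$ whenever $|W|\le|V|/2$. Here $\delta(W)$ is the cut of $W$, and $\alpha>0$ is an absolute constant. Random cubic graphs have these properties with high probability [1, 24]. Choose bits $c_v$, $v\in V$, with odd sum. The equations $\sum_{e\ni v}z_e\equiv c_v$ are then contradictory.

A *row* is a vector $a\in\{1,\dots,q\}^H$, with one *pointer* $a_e$ for each edge. A *column* is a table $b\in\{0,1\}^{H\times q}$. Write $b[a]=(b_{e,a_e})_e$. We split the $q$ bits of each edge into $M/H$ groups of $g$ bits, which identifies the columns with $\Omega$. The uniform measure on rows is also denoted by $\mu$.

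A row and a column determine a 0-1 point as follows. The vector $u$ is $b$, padded with zeros. The selected equations are $\sum_{e\ni v}b_{e,a_e}\equiv c_v$ for $v\in V$, and the partial sums have their correct values. We regard affine functions as functions of $(a,b)$ through this point. Each then has the form

$$\ell(a,b)=f(a)+h(b),\qquad h\text{ affine}. \tag{9}$$

An inequality of $F_n$ can fail at such a point only if it belongs to the equation selected for some vertex $v$, and $b[a]$ violates the equation of $v$.

We next recall Grigoriev's functional [11]. For a set $S$ of edges let $\chi_S(z)=\prod_{e\in S}(-1)^{z_e}$. Put $D=\alpha|V|/10$. For $|S|\le D$ define

$$\tilde E\chi_S=\begin{cases}\prod_{v\in W}(-1)^{c_v}&\text{if }S=\delta(W)\text{ with }|W|\le|V|/2,\\ 0&\text{otherwise.}\end{cases}$$

Such a $W$ is unique and has at most $|V|/10$ vertices. Hence the signs multiply under symmetric differences of cuts. It follows that the matrix $(\tilde E[\chi_S\chi_{S'}])_{|S|,|S'|\le D/2}$ is block diagonal, with positive semidefinite blocks of rank one. In particular, $\tilde E$ satisfies the Cauchy-Schwarz inequality in this range of degrees.

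Let $\gamma$ be a 0-1 assignment to a set $I$ of at most $D/4$ edges, with indicator $1_\gamma$. Then $\tilde E1_\gamma\ge0$, and we call $\gamma$ *consistent* if $\tilde E1_\gamma>0$. By additivity, restrictions of a consistent assignment are consistent, and it has a consistent extension to any larger set of at most $D/4$ edges. An assignment violating a vertex equation is inconsistent.

For consistent $\gamma$ put $\tilde E_\gamma p=\tilde E[1_\gamma p]/\tilde E1_\gamma$. This functional is non-negative on squares of polynomials of degree at most $D/4$. Expanding $1_\gamma$ in characters shows that, for $S$ disjoint from $I$ with $|S|\le D/2$,

$$\tilde E_\gamma\chi_S=\pm1\ \text{ if }S=\delta(W)\setminus I\text{ for some }|W|\le|V|/2,\qquad \tilde E_\gamma\chi_S=0\ \text{ otherwise}. \tag{10}$$

Call a vertex *saturated* by $I$ if its three edges lie in $I$. Call $I$ *closed* if every nonempty set $W$ of at most $|V|/2$ unsaturated vertices satisfies

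$$|\delta(W)\setminus I|>|\delta(W)|/3 . \tag{11}$$

The empty set is closed. Any $I$ can be closed by repeatedly adding all edges that meet a set $W$ violating (11).

Suppose we start with $I=\emptyset$, insert $j$ edges in total, and perform closing operations at any times. Then

$$|I|\le c_0j,\qquad c_0=\lceil1+18/\alpha\rceil . \tag{12}$$

To see this, count incidences between edges of $I$ and unsaturated vertices. An insertion raises the count by at most 2. A closing operation adds at most $3|W|$ edges and lowers the count by at least $|\delta(W)|/3\ge\alpha|W|/3$.

We now combine $\tilde E_\gamma$ with a product measure. Let $\gamma$ be consistent on a closed set $I$, and let $a$ be a row. Let $\omega$ be a product measure on columns under which each bit $b_{e,a_e}$, $e\notin I$, has mean within $1/\Delta$ of $1/2$.

Define independent random variables $\xi_l$, and a column $b(\xi,z)$, group by group.

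- If group $l$ contains a bit $b_{e,a_e}$ with $e\notin I$, let $\xi_l=(\xi_l^0,\xi_l^1)$, where $\xi_l^i$ is drawn from $\omega_l$ conditioned on this bit being $i$. Put $b_l=\xi_l^{z_e}$.
- Otherwise draw $\xi_l$ from $\omega_l$ and put $b_l=\xi_l$.

For a function $F$ of $\xi$ and of the $z_e$ with $e\notin I$, write

$$\langle F\rangle=\mathbb E_\xi\,\tilde E_\gamma F . \tag{13}$$

Say that $F$ has *order $t$* if it is a sum of functions, each depending on at most $t$ of the $\xi_l$ and at most $t$ of the $z_e$. A polynomial of degree $t$ in the bits of $b(\xi,z)$ has order $t$.

**Lemma 8** *For each $t$ there is a positive integer $K(t)$, depending only on $t$, such that the following holds for large $H$. If $F$ has order $t$ and $\langle F^2\rangle=1$, then the numbers $\omega'_l(x)=\langle1_{b_l=x}F^2\rangle$ define probability measures, supported within those of the $\omega_l$, which satisfy (2) with $K=K(t)$.*

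**Proof** Non-negativity holds because $1_{b_l=x}F^2$ is a square. The assertions on total mass and support are immediate. We work with the seminorm $\|F\|=\langle F^2\rangle^{1/2}$, modulo its null vectors.

By (10), two characters $\chi_S,\chi_{S'}$ of degree at most $t+1$ are either orthogonal or equal up to sign. In the second case call $S$ and $S'$ equivalent. Choose a smallest representative of each class, and decompose orthogonally in $\xi$. This writes $F$ as an orthogonal sum of terms $\chi_S(z)F_S^T(\xi_T)$ with $|S|,|T|\le t$.

Say that $S$ *touches* an edge if the edge lies in a set $S'$ equivalent to $S$ with $|S'|\le|S|+1$. We claim that the number of such edges is bounded in terms of $t$.

Write $S\triangle S'=\delta(W)\setminus I$, where we may assume that $W$ contains no saturated vertex. Let $W_0$ be a component of the subgraph of $G-I$ induced by $W$. By (11), $|W_0|\le3(2t+1)/\alpha$ and $|\delta(W_0)\setminus I|\ge2$. If $\delta(W_0)\setminus I$ missed $S$, deleting it from $S'$ would give an equivalent set smaller than $S$. So every component is incident with $S$, and every touched edge is within distance $O(t)$ of $S$. As $G$ is cubic, the claim follows.

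Say that a term touches group $l$ if $l\in T$, or if the group contains $b_{e,a_e}$ for an edge $e$ touched by $S$. Each term touches at most $K_1=K_1(t)$ groups. If $F_l$ is the sum of the terms not touching $l$, then

$$\sum_l\|F-F_l\|^2\le K_1 .$$

The function $F_l$ does not depend on $\xi_l$. If group $l$ contains $b_{e,a_e}$ with $e\notin I$, then also $\tilde E_\gamma[\chi_{\{e\}}F_l^2]=0$. Indeed, a nonzero contribution from representatives $S,S'$ with $|S'|\le|S|$ would make $S'\cup\{e\}$ equivalent to $S$, and then $S$ would touch $e$. Consequently

$$\|1_{b_l=x}F_l\|=\sqrt{\bar\omega_l(x)}\,\|F_l\| ,$$

where $\bar\omega_l$ is the law of $b_l(\xi,z)$ for uniform $z$.

We have $\sum_x\|1_{b_l=x}(F-F_l)\|^2=\|F-F_l\|^2$ and $|1-\|F_l\||\le\|F-F_l\|$. So the vectors $\sqrt{\omega'_l}$ and $\sqrt{\bar\omega_l}$ are at Euclidean distance at most $2\|F-F_l\|$. Finally, $\bar\omega_l$ differs from $\omega_l$ in at most $H$ groups. In each of these, the squared distance between the square roots is at most $4/\Delta^2$. Hence $K(t)=8K_1+2$ suffices. ∎

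## 5 Complexity of Lasserre-cut proofs

Put $d=\lfloor\sqrt H\rfloor$ and $w=c_0d$. Note that $w\log q=o(H)$ and $5w\le D/4$.

We go through a proof deleting a few rows and columns at each step. The following notions refer to the rows and columns which currently survive, but $\mu$ always denotes the original uniform measure.

**Definition 9** *Let $T$ be a set of pairs $(a,b)$. An assignment is* live *for $T$ at row $a$ if it is consistent, and is extended by $b[a]$ for some surviving $b$ with $(a,b)\in T$. The set $T$ is* clean *if, for every surviving row, there is a decision tree of depth at most $w$ in the variables $z_e$ with no live assignment at a leaf.*

Subsets of clean sets are clean, and further deletions preserve cleanness. For each inequality $\ell\ge0$ of $F_n$, the set $\{\ell<0\}$ is clean from the start: it is enough to query the three edges at one vertex.

A *pattern* $\rho=(I,a_I,\gamma)$ specifies a set $I$ of edges, a pointer for each of them, and an assignment $\gamma$ to $I$. For a set $B$ of columns, $B_\rho$ consists of the $b\in B$ with $b_{e,a_e}=\gamma_e$ for all $e\in I$. There are at most $q^{2t}$ patterns with $|I|\le t$.

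Consider a nonempty rectangle $A\times B$ of survivors, and a pattern $\rho=(I,a_I,\gamma)$ such that $\gamma$ is consistent, every row of $A$ extends $a_I$, and $B=B_\rho$. Say that $A$ is *$\sigma$-spread* if a uniform row of $A$ takes any prescribed pointers on a set $J$, disjoint from $I$, with probability at most $\sigma^{|J|}$. We call the rectangle

- *strong* if $I$ is closed, $|I|\le w$, $A$ is $(H/q)$-spread, and $\mu(B)\ge q^{-3w}$;
- *weak* if $|I|\le2w$, $A$ is $q^{-1/3}$-spread, and $\mu(B)\ge2^{-H}$.

A strong rectangle is weak, and remains weak after losing up to half of its rows and half of its columns.

**Lemma 10** *A union of three clean sets contains no weak rectangle.*

**Proof** Suppose it contains $A\times B$. For $a\in A$, extend $\gamma$ consistently along the three decision trees in turn, which involves at most $5w$ edges. Complete the result arbitrarily to $z(a)\in\{0,1\}^H$. No $b\in B$ has $b[a]=z(a)$, since one of the three leaves reached would then be live. So

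$$F(b)=\mathbb E_{a\in A}\prod_{e\notin I}\big(1+(-1)^{b_{e,a_e}+z_e(a)}\big)$$

vanishes on $B$.

The constant term of $F$ is 1. Its coefficient at the character of the bits $b_{e,a_e}$, $e\in J$, has absolute value at most $\Pr_A[a_J]$. Thus its part $F_s$ of degree $s$ satisfies $\|F_s\|_2^2\le(Hq^{-1/3})^s$. For $p=q^{1/3}/(9H)$, Bonami's inequality gives $\|F-1\|_p\le\sum_{s\ge1}3^{-s}=1/2$. Hence $\mu(B)\le2^{-p}<2^{-H}$, a contradiction. ∎

A *triangle* is a set $T=\{(a,b):f(a)+h(b)<0\}$, where $f$ and $h$ are arbitrary real functions. Its slices $T_a=\{b:(a,b)\in T\}$ are nested.

**Lemma 11** *A triangle which contains no strong rectangle can be made clean by deleting rows of measure at most $2^{-d}$ and columns of measure at most $2^{-d}$.*

**Proof** Let $C$ be the set of surviving columns before this step. For each pattern $\rho$ on at most $w$ edges, delete the largest of the nested sets $T_a\cap C_\rho$ which has measure less than $q^{-3w}$, if there is one. This deletes measure at most $q^{-w}\le2^{-d}$.

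Let $A_0$ consist of the surviving rows which still lack a tree as in Definition 9. We show that $\mu(A_0)\le2^{-d}$, so that these rows can be deleted.

Suppose otherwise. We maintain a pattern $\rho=(I,a_I,\gamma)$ with $I$ closed, a set $A\subseteq A_0$ of rows extending $a_I$, and the number $j$ of edges inserted in the sense of (12). They satisfy two conditions.

- At no row of $A$ can $\gamma$ be continued by a tree of depth at most $w-|I|$ without live leaves.
- Among all rows extending $a_I$, the density of $A$ is at least $2^{-d-|I|}H^j$.

Initially $A=A_0$, the pattern is empty, and $j=0$.

If $A$ is not $(H/q)$-spread, restrict it to pointers $a_J$ which witness this. The density is multiplied by more than $H^{|J|}$. Since it cannot exceed 1, and since $|I|\le c_0j$ and $H\ge2^{c_0+1}$, we have $j+|J|\le d$.

Close $I\cup J$ to a set $I'$. By (12), $|I'|\le w$. Restrict $A$ to its most frequent pointers on the additional edges, which does not lower the density. At each remaining row, some extension of $\gamma$ to $I'$ satisfies the first condition; otherwise we could combine the trees for all extensions. Keep the rows for the most frequent such extension. This loses a factor of at most $2^{|I'\setminus I|}$, so both conditions hold with $j+|J|$ in place of $j$.

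The process ends with $A$ being $(H/q)$-spread and $\gamma$ live at every row of $A$. Let $B$ be the smallest of the sets $T_a\cap C_\rho$, $a\in A$. It was not entirely deleted, so $\mu(B)\ge q^{-3w}$. Thus $A\times B$ was a strong rectangle in $T$ before the deletion, a contradiction. ∎

To accommodate branching, we use a *context*, that is, a function $\kappa(a,b)=\kappa_1(a)+\kappa_2(b)$ with integer-valued summands. For any function $\ell=f(a)+h(b)$ put

$$T(\kappa,\ell)=\{\kappa<0\}\cup\{\kappa=0,\ \ell<0\}.$$

This is the triangle $\{\Lambda\kappa+\ell<0\}$ for large $\Lambda$. For proofs without branching, only $\kappa=0$ is needed.

**Lemma 12** *Let $\ell_0\ge0$ be a level-$k$ Lasserre cut for a system $P$ in the variables of $F_n$. Suppose that $\{\kappa<0\}$ is clean, and that $\{\kappa=0,\ \ell<0\}$ is clean for every $\ell\in P$. Then $T(\kappa,\ell_0)$ contains no strong rectangle.*

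**Proof** Each $\ell\in P$ imposes a convex condition on $E$ in (1), and the space of functionals has dimension at most $(q^4+1)^{2k+1}$. By Helly's theorem, there are $\ell_1,\dots,\ell_N\in P$, with $2N\le q^{8k+5}$, such that no level-$k$ functional for these inequalities has $E[\ell_0]<0$. Write $\ell_i=f_i+h_i$ as in (9).

Suppose that $A\times B\subseteq T(\kappa,\ell_0)$ is strong, with pattern $(I,a_I,\gamma)$. We construct a functional of the forbidden kind.

First we make $\kappa$ vanish. The rows of $A$ which do not maximize $\kappa_1$ form, with $B$, a rectangle inside $\{\kappa<0\}$. By Lemma 10 they are less than half of $A$. The same argument applies to columns. Keep only the maximizing rows and columns. Then $\kappa$ is constant on $A\times B$, and the constant is 0, again by Lemma 10. Now $A$ is $(2H/q)$-spread, $\mu(B)\ge q^{-3w}/2$, and $\ell_0<0$ on $A\times B$.

Next we replace the $\ell_i$ by inequalities on columns. Let $1\le i\le N$, and let $\rho$ be a pattern on at most $d_0$ edges outside $I$. If $\mu(B_\rho)\ge2^{-H}$, let $t_{i\rho}$ be the least $t$ with

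$$\mu\{b\in B_\rho:h_i(b)\le t\}\ge2^{-H}.$$

Otherwise let $t_{i\rho}$ exceed both $\max h_i$ and $\max(-f_i)$. Remove all the sets $\{b\in B_\rho:h_i(b)<t_{i\rho}\}$ from $B$. They have total measure at most $Nq^{2d_0}2^{-H}$, so the remaining set $B'$ has measure at least $q^{-3w}/4\ge2^{-\Delta}$.

Let $m_\rho(b)$ count the bits in which $b$ disagrees with $\rho$. For large $\Lambda$, the affine functions

$$h_i-t_{i\rho}+\Lambda m_\rho\quad(\text{all }i,\rho),\qquad \max_Bh_0-h_0 \tag{14}$$

are non-negative on $B'$. There are fewer than $2^\Delta$ of them. Theorem 7 gives a product measure $\omega$ which is $(r,\eta)$-safe for each.

We now choose a row. Call $a\in A$ *suitable for $i$* if there is a set $J$ of at most $d_0$ edges outside $I$ such that

$$f_i(a)+t_{i\rho}\ge0\quad\text{for every }\rho=(J,a_J,\gamma')\text{ with }\gamma\cup\gamma'\text{ consistent}. \tag{15}$$

We claim that less than a fraction $1/(2N)$ of $A$ is unsuitable for $i$.

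Otherwise choose $J$, disjoint from $I$, and pointers $a_J$ to maximize $q^{|J|/2}$ times the fraction of rows of $A$ which are unsuitable and extend $a_J$. The maximum is at least $1/(2N)$ and at most $(2H/\sqrt q)^{|J|}\le q^{-|J|/3}$. Hence $|J|\le d_0$. By maximality, these rows are $q^{-1/2}$-spread outside $I\cup J$.

At least a fraction $2^{-d_0}$ of them violate (15) for one and the same $\rho$, and this subset is $q^{-1/3}$-spread. For this $\rho$ we must have $\mu(B_\rho)\ge2^{-H}$. The subset and the columns $\{b\in B_\rho:h_i(b)\le t_{i\rho}\}$ therefore form a weak rectangle inside $\{\kappa=0,\ \ell_i<0\}$. This contradicts Lemma 10 and proves the claim.

By Theorem 7(ii), at most $2Hq/\Delta^2$ bits have $\omega$-mean further than $1/\Delta$ from $1/2$. A uniform row of $A$ points to one of them, at an edge outside $I$, with probability at most

$$\frac{2Hq}{\Delta^2}\cdot\frac{2H}{q}=\frac4{H^2}.$$

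So we can fix a row $a\in A$ which points to none of them outside $I$, and is suitable for every $i$.

Form the functional (13) from $\gamma$, $a$ and $\omega$. For a polynomial $p$ in the variables of $F_n$, define

$$E[p]=\big\langle p\big(a,b(\xi,z)\big)\big\rangle .$$

Then $E[1]=1$, and $E[p^2]\ge0$ when $\deg p\le k$. Fix such a $p$ and an index $i\ge1$, and take $J$ from (15). We have

$$E[\ell_ip^2]=\sum_{\gamma'\in\{0,1\}^J}\big\langle\ell_i\,(1_{\gamma'}p)^2\big\rangle .$$

By Cauchy-Schwarz, a summand vanishes if $\gamma\cup\gamma'$ is inconsistent or if $\|1_{\gamma'}p\|=0$.

For any other summand, put $F=1_{\gamma'}p/\|1_{\gamma'}p\|$ and $\rho=(J,a_J,\gamma')$. The function $F$ has order $k+d_0$. Let $\omega'$ be the product of the measures given by Lemma 8. An affine function $h$ is a sum over groups, so $\langle hF^2\rangle=\mathbb E_{\omega'}h$. Also $m_\rho F=0$ identically. Lemma 6, applied to the corresponding function in (14), gives $\langle h_iF^2\rangle\ge t_{i\rho}$. Therefore

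$$\langle\ell_iF^2\rangle\ge f_i(a)+t_{i\rho}\ge0 .$$

Thus $E$ is a level-$k$ functional for $\ell_1,\dots,\ell_N$.

The same argument with $F=1$ and the last function in (14) gives

$$E[\ell_0]\le f_0(a)+\max_Bh_0<0 .$$

This contradicts the choice of $\ell_1,\dots,\ell_N$. ∎

**Theorem 13** *For every $k\ge1$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, every level-$k$ proof for $F_n$ has size at least $2^{n^\epsilon}$.*

**Proof** Put $L=H^2$, so that $2^L>q^H$, and let $\nu=\log_2(L+1)$. We prove the following statement by induction on $S$.

> Let a node have system $P$ and a subtree of size $S$. Let $\kappa$ be a context for which $\{\kappa<0\}$ and all the sets $\{\kappa=0,\ \ell<0\}$, $\ell\in P$, are clean. Then $\{\kappa\le0\}$ can be made clean by at most $S^\nu$ applications of Lemma 11.

At a leaf, $-1\ge0$ is a Lasserre cut for $P$. Lemmas 12 and 11 make $T(\kappa,-1)=\{\kappa\le0\}$ clean in one application.

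Suppose the node adds a single inequality $\ell_0\ge0$. Then $T(\kappa,\ell_0)$ contains no strong rectangle. For step 1 of Definition 2 this is Lemma 12. For step 2 the triangle lies in a union of three clean sets, and Lemma 10 applies. We make it clean and pass to the child, using at most $1+(S-1)^\nu\le S^\nu$ applications.

Suppose the node branches on $p$, with subtrees of sizes $S_1\le S_2$. Replacing $p$ by $-1-p$ if necessary, assume that the smaller subtree receives $p\ge0$. Write $p=f+h$ as in (9), and put

$$\alpha_1(a)=|\{a':f(a')>f(a)\}|,\qquad \alpha_2(b)=|\{a':f(a')+h(b)\ge0\}| .$$

These integers are less than $2^L$, and $p(a,b)\ge0$ exactly when $\alpha_1(a)<\alpha_2(b)$. For $0\le j\le L$ let

$$p_j=\lfloor\alpha_1/2^j\rfloor-\lfloor\alpha_2/2^j\rfloor .$$

As $p_L=0$, the triangle $T(\kappa,p_L)$ is clean. Suppose that $T(\kappa,p_{j+1})$ is clean, and consider the context $\kappa'=\Lambda\kappa+p_j+1$ for a large integer $\Lambda$. Since $p_j\le-2$ implies $p_{j+1}<0$, we have

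$$\{\kappa'<0\}\subseteq T(\kappa,p_{j+1}),\qquad \{\kappa'=0\}\subseteq\{\kappa=0,\ p\ge0\}.$$

So the induction hypothesis applies to the smaller subtree with context $\kappa'$. It makes $\{\kappa'\le0\}=T(\kappa,p_j)$ clean.

After $L$ such rounds, $\{\kappa=0,\ p\ge0\}$ is clean. The induction hypothesis now applies to the larger subtree with context $\kappa$. The total number of applications is at most

$$LS_1^\nu+S_2^\nu\le(S_1+S_2)^\nu .$$

This inequality is an equality at $S_2=S_1$, and its right side grows faster in $S_2$. The induction is complete.

Apply the statement at the root, with $\kappa=0$. The set of all pairs becomes clean. If $S^\nu\le2^{d-1}$, then at least half of the rows and half of the columns survive. They form a weak rectangle with the empty pattern, contradicting Lemma 10. Hence

$$\log_2S>\frac{\lfloor\sqrt H\rfloor-1}{\log_2(H^2+1)}\ge H^{1/3}\ge n^{1/(25c)}$$

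for large $n$. ∎

**Corollary 14** *For each fixed $k$, every branch-and-cut proof of infeasibility of $F_n$ which uses split cuts, level-$k$ Lasserre cuts, and branching on arbitrary split disjunctions has size $2^{n^{\Omega(1)}}$. This includes proofs in which cuts are generated from the local inequalities at a node.*

The same argument applies to proofs of optimality.

**Corollary 15** *There are explicit unweighted set covering problems, with $t$ variables, $O(t)$ constraints, at most four variables per constraint, and optimum greater than $t/2$, which have the following property. For each fixed $k$, every proof as in Corollary 14 that there is no cover of size $t/2$ has size $2^{t^{\Omega(1)}}$.*

**Proof** Introduce one variable for each of the $t$ literals of $F_n$. Require each clause, and each pair of complementary literals, to be covered. A cover of size at most $t/2$ would be a solution of $F_n$.

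Extend the point $(a,b)$ by giving each literal its value. Then (9) still holds, and the pair inequalities and the bound on the objective hold at every such point. Each new variable depends only on the row or is affine in the column. The proof of Theorem 13 applies without change. ∎

The deletion of a few rows and columns for each inequality goes back to the bottleneck counting of Haken and Cook [13]. Lemmas 10 and 11 are variants of the full-range and triangle lemmas of Garg, Göös, Kamath and Sokolov [8] and of Lovett, Meka, Mertz, Pitassi and Zhang [17]. Sheshadri [23] also uses parity equations with pointers and tables. He fixes a column and constructs signed weights on rows, whereas Lemma 12 fixes a row and varies the column. Our treatment of branching, by a binary search that repeats only the smaller subtree, adapts an idea of Gläser and Pfetsch [9]; related recursions appear in [3, 7]. Theorem 7, and its use through Lemmas 6 and 8, is what allows these methods to reach Lasserre cuts of every fixed level.
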